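# Offline Multi-task Transfer RL through Overlapping Source Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline representation transfer in low-rank MDPs needs the source tasks to cover two things: the target dataset and the target's optimal policy. We ask what happens when *different* sources cover the two, and are linked only through a network of overlapping datasets.

Let each source have $N$ trajectories, and let $L$ bound the log-size of the model class and dominate the size of the network. For every weighted overlap graph, we determine the minimax suboptimality due to the source data, up to conditioning and logarithmic factors. It is $\sqrt{L/N}$ plus the value of a flow problem that charges both energy and congestion. Our algorithm attains this rate without knowing the graph or the logging policies.

Joint maximum likelihood does not attain it. Its worst-case error is $\sqrt{L\mathsf R/N}$, where $\mathsf R$ is an effective resistance. On a chain of $K$ sources it needs, up to logarithms, $K$ times more data than necessary.

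## 1 Introduction

A shared representation lets an offline learner evaluate actions that never appear in its target dataset. Bose, Du and Fazel (2024) study this for low-rank MDPs. They fit the representation by joint maximum likelihood (MLE) and bound the suboptimality by three factors: source coverage of the optimal policy, source coverage of the target data, and feature coverage of the optimal policy by the target data. They also propose that the sources may explore collectively. Their sufficient condition, however, involves the harmonic mean of the sources' neighborhood densities, so every source must have data near every relevant point.

Suppose instead that one hospital's records resemble the target's records, while only a distant hospital has tried the best treatment. Each dataset determines the representation on its own support up to a linear change of coordinates. To compare treatments, the learner must carry these coordinates from one hospital to the other through datasets that overlap. Additional target data cannot do this. This leads to the following question.

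*How accurately can a representation be carried across a network of overlapping source datasets?*

Our contributions are as follows.

1. We define a *flow distance* between sources (cf. Definition 2). We give an algorithm whose representation error is controlled by this distance (cf. Theorem 1).
2. We bound the target suboptimality when one source covers the target data and an unknown mixture of sources covers the optimal policy (cf. Theorem 2).
3. We prove a matching lower bound for every overlap graph. It applies to all algorithms, even with unlimited target data (cf. Theorem 3).
4. We determine the worst-case error of joint MLE on every graph, and show that pessimism around the MLE does not repair it (cf. Theorem 4).

### 1.1 Related Work

**Representation Transfer:** Agarwal et al. (2023) show that sources with disjoint observations can leave the representation ambiguous, and they remove the ambiguity with generative access. In the offline setting, Ishfaq et al. (2024) require every source to reach every state. For regression, Zhang et al. (2024) require each source, or a constant fraction of the sources, to cover the target. In our setting, no source need visit both the target data and the optimal policy.

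**Pooled Coverage:** Woo et al. (2024) and Shi et al. (2023) pool coverage across identical or randomly perturbed MDPs, where no coordinates need aligning. Tran et al. (2026) pool coverage in tabular low-rank inverse RL under a restricted eigenvalue condition.

**Estimation on Graphs:** Effective resistance governs estimation from independent noisy differences (Barooah and Hespanha, 2007). Chen, Xi and Yu (2024) use flows for entrywise matrix completion. Zheng, De and Kunisky (2026) align overlapping data blocks under a spectral gap condition. We borrow the averaging of matrix products over paths from Abbe et al. (2018). Our edge measurements additionally depend on an unknown nonlinear representation, and this produces the congestion term.

**Debiasing:** Our single-edge estimator follows residual balancing (Athey, Imbens and Wager, 2018), with weights chosen by worst-case bias and variance as in Donoho (1994). Rates of the form $N^{-1/2}+L/N$ are known for a coefficient in sparse regression (Cai and Guo, 2017). Our lower bound perturbs a density and a regression function together, following Robins et al. (2009). The new results are the minimax rate on an arbitrary network with matrix-valued coordinates, and its separation from MLE.

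## 2 Preliminaries

The state and action spaces are finite, and no bound depends on their sizes. Write $x=(s,a)$. There are $K\ge2$ source tasks and a target task, indexed by $0$, all with horizon $H$. The target's rewards lie in $[0,1]$. They and its initial distribution are known. The gap $\mathrm{SubOpt}(\pi)$ is the expected target return of an optimal policy $\pi^*$ minus that of $\pi$. The law of $x_h$ under $\pi^*$ is $d_h^*$.

**Assumption 1** (Common Representation). For $0\le i\le K$ and $h<H$,
$$P^*_{i;h}(s'|x)=\phi^*_h(x)^\top\mu^*_{i;h}(s'),\qquad \phi_h^*\in\Phi,\quad \mu^*_{i;h}\in\Upsilon .$$
Here $\Phi$ and $\Upsilon$ are known finite classes of $\mathbb R^d$-valued maps. Every pair $(\phi,\mu)$ defines a transition kernel, with $\|\phi(x)\|\le1$ and $\|\sum_{s'}g(s')\mu(s')\|\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 2** (Data Collection). The datasets are independent. Each source has $N$ i.i.d. trajectories and the target has $n$. The logging policies are arbitrary and unknown.

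Let $\rho_{i;h}$ be the law of $x_h$ in dataset $i$. We drop $h$ when it is fixed. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|F\|_\rho^2=\mathbb E_\rho\|F(x)\|^2$.

**Assumption 3** (Nondegeneracy). There is a known $\kappa\ge d$ such that, for all $\mu\in\Upsilon$, $v\in\mathbb R^d$, $0\le i\le K$ and $h<H$,
$$\|v^\top\mu(\cdot)\|_1\ge\|v\|/\kappa,\qquad \mathbb E_{\rho_i}[\phi^*\phi^{*\top}]\succeq I/\kappa .$$

Thus each source identifies $\phi^*$ on its own support, up to coordinates. This takes the place of the pointwise linear span assumption. It requires no coverage of the raw state-action space.

We write $A\lesssim B$ when $A\le c\kappa^cB$ for an absolute constant $c$. The constants $c_0,c_1,c_2$ are sufficiently large numbers of the form $c\kappa^c$. Fix $\delta\in(0,1)$ and
$$L\ge\log|\Phi|+K\log|\Upsilon|+\log(8/\delta),\qquad \iota=\lceil8\log(2K/\delta)\rceil .$$

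**Definition 1** (Overlap Graph). Let $G=([K],E,w)$ have positive edge weights and weighted degrees at most $1$. It is an *overlap graph* if there are nonnegative measures $\nu_e$ such that, for all $i$ and $e$,
$$\sum_{e\ni i}\nu_e\le\rho_i,\qquad \Sigma_e:=\sum_x\nu_e(x)\phi^*(x)\phi^*(x)^\top\succeq\frac{w_e}{\kappa}I .$$

For two sources one can take $\nu=\rho_1\rho_2/(\rho_1+\rho_2)$, which is half their harmonic mean. Only its total feature mass matters. It may vanish on both the target data and the optimal policy.

**Definition 2** (Flow Distance). The energy and congestion of a flow $f$ on $G$ are
$$\mathsf{en}(f)=\sum_e f_e^2/w_e,\qquad \mathsf{cg}(f)=\max_e|f_e|/w_e .$$
Fix an *anchor* source $o$. Minimizing over unit flows from $o$ to $j$, define
$$D_j=\min_f\left\{\sqrt{\frac{\mathsf{en}(f)}N}+\frac{L\,\mathsf{cg}(f)}N\right\},\qquad \Delta_j=\sqrt{\frac LN}+D_j,\qquad \mathsf R_j=\min_f\mathsf{en}(f).$$
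We set $D_o=0$. The minima are infinite if no flow exists.

The quantity $\mathsf R_j$ is the effective resistance. For $j\ne o$, the degree bound gives $\mathsf R_j\ge1$.

## 3 Representation Learning

Throughout the upper bounds, assume $N\ge c_1\iota L$. Split each source dataset into a pilot part of size $\lceil N/2\rceil$ and $\iota$ batches of size $M=\lfloor N/(2\iota)\rfloor$.

### 3.1 Learning a Pilot Representation

A *model* is a tuple $m=(\phi,\mu_1,\dots,\mu_K)\in\Phi\times\Upsilon^K$. The true model is $m^*$, and a superscript $*$ abbreviates $m^*$. Let $(\hat\phi,\hat\mu_{1:K})$ maximize the joint likelihood of the pilot transitions.

By Assumption 3 and Hahn–Banach, there are maps $g_i:\mathcal S\to[-\kappa,\kappa]^d$ with $\sum_{s'}g_i(s')\hat\mu_i(s')^\top=I$. Define
$$B_i^m=\sum_{s'}g_i(s')\mu_i(s')^\top,\qquad \xi_i^m=B_i^m\phi-\hat\phi,\qquad \beta=4\kappa d .$$
Under model $m$, the conditional mean of $g_i(s')$ in source $i$ is $B_i^m\phi(x)$. Assumption 1 gives $\|B_i^m\|\le\beta/2$.

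Let $\mathcal M_0$ contain the models whose pilot log-likelihood is within $L$ of the maximum and which satisfy $\|(B_i^m)^{-1}\|\le\beta$ for all $i$.

**Lemma 1.** With probability at least $1-\delta/2$, we have $m^*\in\mathcal M_0$, and every $m\in\mathcal M_0$ satisfies
$$\sum_{i=1}^K\|\xi_i^m\|_{\rho_i}^2\lesssim L/N .$$

So $\hat\phi\approx B_i^*\phi^*$ on source $i$. The difficulty is that $B_i^*$ can drift as $i$ moves through the graph.

### 3.2 Measuring the Drift

Put $T^m_{ii'}=B^m_{i'}(B^m_i)^{-1}$. We estimate $T^*_{oj}$ from one batch. Write its samples as $(x_\tau,s'_\tau)$, and let $i_\tau$ be the source of sample $\tau$. A *plan* consists of:

- a distribution $\lambda$ on simple directed paths from $o$ to $j$ in the complete graph on $[K]$;
- pairwise disjoint sets $S_e$ of samples, one for each directed edge $e$;
- a weight $a_\tau\in\mathbb R^d$ for each sample.

Let $f_e$ be the probability that a path drawn from $\lambda$ uses $e$. The plan's estimates are
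$$\hat T_e=I+\sum_{\tau\in S_e}\big(g_{i_\tau}(s'_\tau)-\hat\phi(x_\tau)\big)a_\tau^\top,\qquad 
\hat T=\mathbb E_{(e_1,\dots,e_\ell)\sim\lambda}\,\mathrm{Proj}\big(\hat T_{e_\ell}\cdots\hat T_{e_1}\big),$$
where $\mathrm{Proj}$ projects onto the Frobenius ball of radius $2\beta^2$. Define also
$$\bar T^m_e=I+\sum_{\tau\in S_e}\xi^m_{i_\tau}(x_\tau)a_\tau^\top,\qquad b_e^m=\|\bar T_e^m-T_e^m\|,\qquad V_e=\sum_{\tau\in S_e}\|a_\tau\|^2 .$$
The *cost* of the plan is
$$\Gamma=\sqrt{L/N}+\underbrace{\max_{m\in\mathcal M_0}\sum_ef_e(b_e^m+V_e)}_{\text{bias}}+\underbrace{\Big(\sum_ef_e^2V_e\Big)^{1/2}}_{\text{standard deviation}} .$$
It can be computed from the pilot data and the batch's state-action pairs.

**Lemma 2** (Validity). Condition on the pilot data and the batch's state-action pairs, and fix a plan. If $m^*\in\mathcal M_0$, then $\mathbb E\|\hat T-T^*_{oj}\|^2\lesssim\Gamma^2$.

**Lemma 3** (A Cheap Plan Exists). Let $G$ be an overlap graph with $|E|\le L$. Condition on pilot data for which the conclusion of Lemma 1 holds. With probability at least $7/8$, some plan has $\Gamma\lesssim\iota\Delta_j$.

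> **Algorithm 1: Flow Alignment**
>
> 1. Compute the pilot MLE and $\mathcal M_0$.
> 2. For each $j\neq o$ and each batch, choose a plan whose cost is at most twice the infimum, without looking at the batch's next states. Compute its estimate $\hat T$.
> 3. Say that $m$ *passes* for this source and batch if $\|\hat T-T^m_{oj}\|\le c_0\Gamma$.
> 4. Return the set $\widehat{\mathcal M}$ of models in $\mathcal M_0$ that, for every $j\ne o$, pass in more than half of the batches.

Write $\psi^m=B_o^m\phi$ for the representation of $m$ in the anchor's coordinates. In particular, $\psi^*$ is one fixed invertible linear image of $\phi^*$.

**Theorem 1** (Representation Transfer Error). Let $G$ be any overlap graph with $|E|\le L$. With probability at least $1-\delta$, we have $m^*\in\widehat{\mathcal M}$ and
$$\|\psi^m-\psi^*\|_{\rho_j}\lesssim\iota\,\Delta_j\qquad\text{for all }m\in\widehat{\mathcal M},\ j\in[K].$$

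*Proof Sketch:* Let $\epsilon_e$ be the pilot's error on overlap $e$. Likelihood gives only $\sum_e w_e\epsilon_e^2\lesssim L/N$. When two sources are compared on the same distribution $\nu_e$, the pilot's error cancels to first order and leaves a bias of order $\epsilon_e^2$. The bias along a flow is then $\sum_ef_e\epsilon_e^2\lesssim\mathsf{cg}(f)L/N$, however long its paths are. The independent noise contributes the energy term. Appendix A gives the proofs.

## 4 Representation Transfer in the Target Task

**Assumption 4** (Divided Coverage). There is a known $C\ge1$ with the following property. For each $h<H$, there are a known anchor $o$ and an unknown probability vector $(p_{j;h})_{j\in[K]}$ such that
$$\rho_{0;h}\le C\rho_{o;h},\qquad d_h^*\le C\sum_jp_{j;h}\,\rho_{j;h}.$$

We fit the target using the comparison sets of Yatracos (1985) and plan as in Uehara and Sun (2022). Let $\mathcal G$ consist of the functions $\mathbf 1[u^\top\mu(\cdot)>u'^\top\mu'(\cdot)]$ with $u,u'\in\mathbb R^d$ and $\mu,\mu'\in\Upsilon$. Put
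$$\omega_g^{m,\mu}=(B_o^m)^{-\top}\sum_{s'}g(s')\mu(s'),\qquad \varepsilon_T=\sqrt{\frac{\log(2|\Upsilon|/\delta)}n},\qquad \varepsilon=\sqrt{\frac{CL}N}+\varepsilon_T .$$

> **Algorithm 2: Pessimistic Planning with Aligned Representations**
>
> 1. At each step $h<H$, run Algorithm 1.
> 2. For $m=(\phi,\mu_{1:K})\in\widehat{\mathcal M}$ and $\mu\in\Upsilon$, retain the kernel $\phi^\top\mu$ if the target samples satisfy
> $$\max_{g\in\mathcal G}\Big\|\frac1n\sum_{\tau}\hat\phi(x_\tau)\big(g(s'_\tau)-\hat\phi(x_\tau)^\top\omega_g^{m,\mu}\big)\Big\|\le c_2\varepsilon .$$
> 3. Return a policy that maximizes the smallest return over MDPs built from retained kernels.

**Theorem 2.** Suppose Assumptions 1–4 hold. At each step, let $\Delta_{j;h}$ be computed from any overlap graph with at most $L$ edges. With probability at least $1-2H\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim H\sum_{h<H}\left[\iota\sqrt{C\sum_jp_{j;h}\Delta_{j;h}^2}+\varepsilon_T\right].$$

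The target term does not involve $\log|\Phi|$. The source term has three parts.

1. **Learning the Representation:** $\sqrt{L/N}$ is paid even when all sources have the same distribution.
2. **Noise in the Overlaps:** $\sqrt{\mathsf{en}(f)/N}$ grows with the length of the route, but does not involve $L$.
3. **Bottlenecks:** $L\,\mathsf{cg}(f)/N$ involves $L$, but does not grow with the length of the route.

## 5 Lower Bounds

In this section $c,c',\kappa_0$ are positive absolute constants. Fix any graph $G$ on $[K]$ with weighted degrees at most $1$, sources $o\ne j$, and $L\ge c'K\log K$. Call an instance *admissible* if:

- Assumptions 1–3 hold with $d=H=2$ and $\kappa=\kappa_0$;
- $\log|\Phi|+K\log|\Upsilon|\le3L/4$, and $G$ is an overlap graph;
- Assumption 4 holds with $C=16$ and $p$ uniform on $\{o,j\}$.

**Theorem 3** (Minimax Lower Bound). For every $N$, every $n$ and every algorithm, there is an admissible instance on which, with probability at least $1/4$,
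$$\mathrm{SubOpt}(\hat\pi)\ge c\min\{1,\Delta_j\}.$$

When $|E|\le L$ and $n$ is large, Theorems 2 and 3 match up to a factor $O(\log K)$.

To assess joint MLE, we use an averaged form of the transfer error of Bose et al.:
$$\mathrm{Err}_j(\phi)^2=\inf_{\mu':\mathcal S\to\mathbb R^d}\ \mathbb E_{x\sim(\rho_o+\rho_j)/2}\big\|\phi(x)^\top\mu'(\cdot)-P_0^*(\cdot|x)\big\|_1^2 .$$
Theorem 1 gives $\mathrm{Err}_j(\phi)\lesssim\iota\Delta_j$ for every returned representation.

**Theorem 4** (Error of Joint MLE). Let $\hat\phi$ be the joint MLE computed from all source data.

(a) On every instance satisfying Assumptions 1–3 with overlap graph $G$ and $N\ge c_1\iota L$, we have $\mathrm{Err}_j(\hat\phi)\lesssim\sqrt{L\mathsf R_j/N}$ with probability at least $1-\delta$.

(b) If $N\ge L$, there is an admissible instance on which, with probability at least $0.7$,
$$\mathrm{Err}_j(\hat\phi)\ge c\min\{1,\sqrt{L\mathsf R_j/N}\}.$$
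On the same event, max-min planning over any subset of $\Phi$ containing $\hat\phi$ has at least this suboptimality, even when it is given $\mu_0^*$.

In a unit electrical flow, the voltage drop across any edge is at most $\mathsf R_j$. Its congestion is therefore at most $\mathsf R_j$, and
$$\Delta_j\le\sqrt{L/N}+\sqrt{\mathsf R_j/N}+L\mathsf R_j/N .$$
The last term is the *square* of the MLE's error. The table gives the orders of both rates in three cases, with each entry capped at $1$.

| Overlap graph | Joint MLE | Minimax |
|---|---|---|
| One edge of weight $w$ | $\sqrt{L/(Nw)}$ | $\sqrt{L/N}+1/\sqrt{Nw}+L/(Nw)$ |
| Chain with weights $1/2$, end to end | $\sqrt{KL/N}$ | $\sqrt{L/N}$ |
| Chain with weights $w$, end to end | $\sqrt{KL/(Nw)}$ | $\sqrt{L/N}+\sqrt{K/(Nw)}+L/(Nw)$ |

## 6 Conclusion

When different sources cover the target data and the optimal policy, a fourth factor enters offline transfer: the flow distance between those sources. Every algorithm must pay it, and joint maximum likelihood can pay polynomially more.

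**Future Work.** Our algorithms search over the model class and are not computationally efficient. The polynomial dependence on $d$ and $\kappa$ is not optimized. Unlike Bose et al., we assume i.i.d. trajectories, nondegenerate sources and $\mu_0^*\in\Upsilon$, and we do not know the rate without these assumptions. The congestion lower bound uses unknown logging distributions, so knowing them may permit a faster rate.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

The first step is the standard likelihood argument (cf. Agarwal et al., 2020). Let $\Lambda_m$ be the pilot likelihood ratio of $m$ to $m^*$, and put
$$\mathsf H_m=\sum_i\mathbb E_{\rho_i}\Big[1-\sum_{s'}\sqrt{P_i^m(s'|x)P_i^*(s'|x)}\Big].$$
Then $\mathbb E\Lambda_m\le1$ and $\mathbb E\sqrt{\Lambda_m}\le e^{-N\mathsf H_m/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all models satisfy
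$$\Lambda_m\le e^L,\qquad \sqrt{\Lambda_m}\le e^{L-N\mathsf H_m/2}.$$

The first inequality puts $m^*$ within $L$ of the maximum log-likelihood. Any model within $L$ of the maximum has $\Lambda_m\ge e^{-L}$, so the second gives $\mathsf H_m\le3L/N$. This includes the MLE, whose kernels we denote by $\hat P_i$. For all these models, the bound on $\xi_i^m$ follows from the triangle inequality and
$$\|P-Q\|_1^2\le8\Big(1-\sum\sqrt{PQ}\Big),\qquad \|\xi_i^m(x)\|\le\kappa\sqrt d\,\|P_i^m(\cdot|x)-\hat P_i(\cdot|x)\|_1 .$$

It remains to bound $(B_i^*)^{-1}$. Choose $g_i^*:\mathcal S\to[-\kappa,\kappa]^d$ with $\sum g_i^*\mu_i^{*\top}=I$, and put $A_i=\sum g_i^*\hat\mu_i^\top$. As above, $\|A_i\|\le\beta/2$ and $\|\phi^*-A_i\hat\phi\|_{\rho_i}\lesssim\sqrt{L/N}$. Hence
$$\|I-A_iB_i^*\|\le\sqrt\kappa\,\|(I-A_iB_i^*)\phi^*\|_{\rho_i}=\sqrt\kappa\,\|\phi^*-A_i\hat\phi-A_i\xi_i^*\|_{\rho_i}\lesssim\sqrt{L/N}.$$
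For large $c_1$, the left side is at most $1/2$. Then $(B_i^*)^{-1}=(A_iB_i^*)^{-1}A_i$ has norm at most $\beta$. ∎

### A.2 Proof of Lemma 2

For $e=(i,i')$, put $Z_e=(B^*_{i'})^{-1}\hat T_eB_i^*$. These matrices are conditionally independent, because the sets $S_e$ are disjoint. Since $\mathbb E\hat T_e=\bar T_e^*$,
$$\tilde b_e:=\|\mathbb EZ_e-I\|\lesssim b_e^*,\qquad \tilde V_e:=\mathbb E\|Z_e-\mathbb EZ_e\|^2\lesssim V_e .$$

For a path $p$, let $Z_p$ be the ordered product of its matrices $Z_e$. The corresponding product of the $\hat T_e$ is $X_p=B_j^*Z_p(B_o^*)^{-1}$. Put $s_p=\sum_{e\in p}(\tilde b_e+\tilde V_e)$, so that $\mathbb E_\lambda s_p\lesssim\Gamma$.

The paths with $s_p>1$ have $\lambda$-mass $\lesssim\Gamma$. Since $\|\mathrm{Proj}X_p-T^*_{oj}\|\le3\beta^2$, they contribute $\lesssim\Gamma$ to the error. Consider now the paths with $s_p\le1$.

*One path.* If $Q$ is independent of $Z_e$, then
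$$\mathbb E\|Z_eQ\|^2\le\big((1+\tilde b_e)^2+\tilde V_e\big)\,\mathbb E\|Q\|^2 .$$
So every consecutive subproduct of $Z_p$ has second moment at most $d\exp(2)$. Let $Z_p^{(e)}$ be the product with $Z_e$ resampled independently. The factors before and after $Z_e$ are independent of it and of each other, so
$$\mathbb E\|Z_p-Z_p^{(e)}\|^2\lesssim\tilde V_e. \tag{1}$$
The Efron–Stein inequality gives $\mathbb E\|Z_p-\mathbb EZ_p\|^2\lesssim s_p$. Independence also gives $\|\mathbb EZ_p-I\|\le\exp(s_p)-1\le2s_p$. Therefore
$$\|\mathbb EX_p-T^*_{oj}\|\lesssim s_p,\qquad \mathbb E\|X_p-T^*_{oj}\|^2\lesssim s_p .$$
The ball used by $\mathrm{Proj}$ contains the unit ball around $T^*_{oj}$. Hence $\|\mathrm{Proj}X_p-X_p\|\le\|X_p-T^*_{oj}\|^2$, and so $\|\mathbb E\,\mathrm{Proj}X_p-T^*_{oj}\|\lesssim s_p$.

*The average.* Let $Y=\sum_{p:s_p\le1}\lambda(p)(\mathrm{Proj}X_p-T^*_{oj})$. The last bound gives $\|\mathbb EY\|\lesssim\Gamma$.

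Resampling $Z_e$ affects only the paths through $e$, and $\mathrm{Proj}$ is $1$-Lipschitz. By (1) and Minkowski's inequality, it changes $Y$ by $\lesssim f_e\tilde V_e^{1/2}$ in $L^2$. Efron–Stein now gives
$$\mathbb E\|Y-\mathbb EY\|^2\lesssim\sum_ef_e^2V_e\le\Gamma^2 .\qquad ∎$$

### A.3 Proof of Lemma 3

Assume $D_j<\infty$, and take a flow $f$ attaining it. Orient the edges so that $f_e\ge0$. Removing directed cycles increases neither energy nor congestion. We may therefore decompose $f$ into a distribution $\lambda$ on simple paths.

Only existence is claimed, so the plan may use unknown quantities. Independently assign each sample of source $i$ to at most one edge, choosing $e\ni i$ with probability $\nu_e(x_\tau)/\rho_i(x_\tau)$. For $e=(i,i')$, set
$$z_e=(B_i^*)^{-\top}\Sigma_e^{-1}\phi^* .$$
For $\tau\in S_e$, take $a_\tau=z_e(x_\tau)/M$ if $i_\tau=i'$, and $a_\tau=-z_e(x_\tau)/M$ if $i_\tau=i$. Writing $\nu_e[F]=\sum_x\nu_e(x)F(x)$, we have
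$$\nu_e[B_i^*\phi^*z_e^\top]=I,\qquad \|z_e(x)\|\lesssim\frac1{w_e},\qquad \nu_e[\|z_e\|^2]\le\beta^2\,\mathrm{tr}\,\Sigma_e^{-1}\lesssim\frac1{w_e}. \tag{2}$$
Expectations below are over the state-action pairs and the assignment.

*Expected bias.* Fix $m\in\mathcal M_0$. For $e=(i,i')$, define
$$\epsilon_e^2=\frac1{w_e}\nu_e\big[\|\xi_i^m\|^2+\|\xi_{i'}^m\|^2+\|\xi_i^*\|^2\big],\qquad J_e=\nu_e\big[(\xi_i^m-\xi_i^*)z_e^\top\big].$$
Definition 1 and Lemma 1 give $\sum_ew_e\epsilon_e^2\lesssim L/N$. Since $\xi^m_{i'}-\xi^m_i=(T_e^m-I)B_i^m\phi$, equation (2) gives
$$\mathbb E\bar T_e^m-I=\nu_e\big[(\xi^m_{i'}-\xi_i^m)z_e^\top\big]=(T_e^m-I)(I+J_e).$$
By Cauchy–Schwarz and (2), both $J_e$ and the middle expression have norm $\lesssim\epsilon_e$. Since also $\|T_e^m-I\|\lesssim1$,
$$\|T_e^m-I\|\le\|(T_e^m-I)(I+J_e)\|+\|T_e^m-I\|\,\|J_e\|\lesssim\epsilon_e. \tag{3}$$
Consequently $\|\mathbb E\bar T_e^m-T_e^m\|=\|(T_e^m-I)J_e\|\lesssim\epsilon_e^2$, and
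$$\sum_ew_e\|\mathbb E\bar T_e^m-T_e^m\|\lesssim L/N. \tag{4}$$

*Fluctuation of the bias.* We have
$$\sum_ew_e\|\bar T_e^m-\mathbb E\bar T_e^m\|\le\max_{U_e\in\{\pm1\}^{d\times d}}\ \sum_ew_e\langle U_e,\bar T_e^m-\mathbb E\bar T_e^m\rangle .$$
Fix $m$ and $(U_e)$. The sum on the right is a centered sum of $KM$ independent terms. By (2), before centering, term $\tau$ has size $\lesssim\|\xi^m_{i_\tau}(x_\tau)\|/M\lesssim1/M$. By Lemma 1, the total variance is $\lesssim L/(NM)$.

There are at most $e^L2^{d^2L}$ choices of $m$ and $(U_e)$. By Bernstein's inequality, with probability at least $15/16$ all these sums are
$$\lesssim\sqrt{L^2/(NM)}+L/M\lesssim L/M .$$
Together with (4), this gives $\max_m\sum_ef_eb_e^m\lesssim\mathsf{cg}(f)L/M$.

*Variance.* By (2), $\mathbb EV_e\lesssim1/(Mw_e)$. By Markov's inequality, with probability at least $15/16$,
$$\sum_ef_eV_e\lesssim\frac{|E|\,\mathsf{cg}(f)}M,\qquad \sum_ef_e^2V_e\lesssim\frac{\mathsf{en}(f)}M .$$

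Since $|E|\le L$ and $M\ge N/(4\iota)$, the random plan has cost $\lesssim\iota\Delta_j$ with probability at least $7/8$. The event that such a plan exists has at least this probability. ∎

### A.4 Completing the Proof

Condition on pilot data for which Lemma 1 holds. Call a batch *good for $j$* if $m^*$ passes and the chosen plan has cost at most twice the bound in Lemma 3.

For large $c_0$, Lemma 2 and Markov's inequality show that $m^*$ passes with probability at least $15/16$. So batches are independently good with probability at least $13/16$. By Hoeffding's inequality and a union bound, with probability at least $1-Ke^{-\iota/8}\ge1-\delta/2$, more than half are good for each $j$.

On this event, $m^*\in\widehat{\mathcal M}$. Any $m\in\widehat{\mathcal M}$ passes in some batch that is good for $j$, so $\|T^m_{oj}-T^*_{oj}\|\lesssim\iota\Delta_j$. This bound is trivial for $j=o$. The inverses of both matrices have norm at most $\beta^2$, so the inverses also differ by $\lesssim\iota\Delta_j$. The theorem now follows from
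$$\psi^m=(T^m_{oj})^{-1}B_j^m\phi,\qquad \|B_j^m\phi-B_j^*\phi^*\|_{\rho_j}=\|\xi_j^m-\xi_j^*\|_{\rho_j}\lesssim\sqrt{L/N}.\qquad ∎$$

## B Proof of Theorem 2

Fix $h$, and condition on source data in the event of Appendix A.4.

We use the following standard bound. For an indicator class of VC dimension $V$, multiplied by a fixed function bounded by $1$, the expected uniform deviation of empirical means is $O(\sqrt{V/n})$. It follows from symmetrization, contraction and the VC entropy bound (Vershynin, 2018, Section 8.3).

The class $\mathcal G$ is a union of $|\Upsilon|^2$ classes of VC dimension at most $2d$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ the empirical means of $\hat\phi\hat\phi^\top$ and of every $\hat\phi(x)g(s')$ have error $\lesssim\varepsilon_T$.

Let $\omega_g^*=\omega_g^{m^*,\mu_0^*}$ and $\Sigma=\mathbb E_{\rho_0}\psi^*\psi^{*\top}\succeq I/(\kappa\beta^2)$. We have
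$$\mathbb E[g(s')|x]=\psi^*(x)^\top\omega_g^*,\qquad \|\hat\phi-\psi^*\|_{\rho_0}\lesssim\sqrt{CL/N},\qquad \|\omega_g^{m,\mu}\|\lesssim1 .$$
So the vector tested in Algorithm 2 differs from $\Sigma(\omega_g^*-\omega_g^{m,\mu})$ by $\lesssim\varepsilon$. For large $c_2$, the true kernel is retained. Every retained pair satisfies $\max_g\|\omega_g^{m,\mu}-\omega_g^*\|\lesssim\varepsilon$.

Let $P=\phi^\top\mu$ be retained. At each $x$, its total variation distance from $P_0^*$ is attained by some $g\in\mathcal G$. Thus
$$\mathrm{TV}\big(P(\cdot|x),P_0^*(\cdot|x)\big)=\psi^m(x)^\top\omega_g^{m,\mu}-\psi^*(x)^\top\omega_g^*\lesssim\|\psi^m(x)-\psi^*(x)\|+\varepsilon .$$
By Assumption 4 and Theorem 1, the mean of this distance under $d_h^*$ is
$$\lesssim\iota\sqrt{C\sum_jp_{j;h}\Delta_{j;h}^2}+\varepsilon_T .$$

Take a union bound over $h$. Write $V_P^\pi$ for the return of $\pi$ in an MDP $P$ built from retained kernels. The true MDP is one of these, so pessimism and the simulation lemma give
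$$\mathrm{SubOpt}(\hat\pi)\le V^{\pi^*}_{P_0^*}-\min_PV^{\pi^*}_P\le H\max_P\sum_{h<H}\mathbb E_{d_h^*}\mathrm{TV}(P_h,P^*_{0;h}).\qquad ∎$$

## C Proof of Theorem 3

### C.1 The Base Instance

Let $k=\lfloor L/2\rfloor$. The initial state $s$ is uniform on $[k]$. The next state is $s'\in\{\pm1\}$, and the second-step reward is $\mathbf 1[s'=1]$. All logging policies take a fixed action at the second step. There are two kinds of actions:

- source $i$ has a *private block* of actions $(i,y,y')$, with $y,y'\in\{\pm1\}$;
- edge $e$ has a *shared block* of actions $(e,y,t)$, with $y\in\{\pm1\}$ and $t\in\{0,1\}^k$.

Source $i$ gives probability $w_e/2$ to each block $e\ni i$. It gives the remaining probability, at least $1/2$, to its private block. It is uniform within blocks. The target logs uniformly on block $o$.

For $|q(x)|\le1/2$ and $|\theta|\le1/16$, define
$$\phi_q(x)=\tfrac1{\sqrt2}\big(1,\,2q(x)\big),\qquad \mu_\theta(\pm1)=\tfrac1{\sqrt2}\big(1\mp\theta,\,\pm\tfrac12\big).$$
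Set $\mu_\theta=0$ at initial states and $q=0$ at second-step states. Each pair is a normalized kernel with $\mathbb E[s'|x]=q(x)-\theta$. Moreover,
$$\|v^\top\mu_\theta\|_1=\sqrt2\max\{|v_1|,|v_2/2-\theta v_1|\}\ge\|v\|/2 .$$

The base instance has $q=y/4$ and $\theta=0$ in all tasks. The target has $\theta=0$ in every instance below, so the value of $x$ is $r_1(x)+(1+q(x))/2$.

Every instance below satisfies $|q-y/4|\le1/8$. Its logging distributions are symmetric in $y$ and are at least half the base distributions. Flipping $y$ changes $q$ by at least $1/4$. Hence Assumption 3 and Definition 1 hold with an absolute $\kappa_0$, taking $\nu_e$ to be half the base measure on block $e$.

The masses of the private blocks never change, and an optimal action always lies in block $o$ or $j$. So Assumption 4 holds with $C=16$. Finally, $|\Phi|\le2^k+1$ and $|\Upsilon|\le K$. All these instances are therefore admissible when $c'$ is large.

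Put $\zeta=s'/(1+s'y/4)$. Under the base instance, $\mathbb E[\zeta|x]=0$, $\mathbb E[\zeta^2|x]=16/15$ and $4/5\le|\zeta|\le4/3$. Shifting the conditional mean of $s'$ by $b$ multiplies the likelihood by $1+b\zeta$.

### C.2 The Flow Term

Let $\epsilon=\min\{1,D_j\}/128$. Orient the edges arbitrarily. For a potential $\theta\in\mathbb R^K$ and an edge $e=(i,i')$, write $\nabla_e=\theta_{i'}-\theta_i$.

*A dual potential.* Suppose first that $D_j<\infty$. The objective defining $D_j$ is a sum of two norms, so its dual ball is the sum of their dual balls. A linear functional that vanishes on circulations is the gradient of a potential. Duality thus gives a potential with $\theta_o=0$ and $\theta_j=D_j$, together with a decomposition
$$\nabla_e=u_e+v_e,\qquad N\sum_ew_eu_e^2\le1,\qquad N\sum_ew_e|v_e|\le L .$$

Scale everything by $\epsilon/D_j$, and clip the potential to $[0,\epsilon]$. Clipping multiplies each $\nabla_e$ by a factor in $[0,1]$, and we apply the same factor to $u_e$ and $v_e$. If $u_e$ and $v_e$ have opposite signs, cancel them until one vanishes. We obtain $\theta_o=0$, $\theta_j=\epsilon$ and
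$$|v_e|\le|\nabla_e|\le\epsilon,\qquad N\sum_ew_eu_e^2\le2^{-14},\qquad N\sum_ew_e|v_e|\le L/128. \tag{5}$$
If $D_j=\infty$, then (5) holds with $u=v=0$, taking $\theta=\epsilon$ on the component of $j$ and $\theta=0$ elsewhere.

*The alternatives.* Put $\gamma_e=\sqrt{|v_e|/2}\le1/16$ and $\eta_e=\mathrm{sign}(v_e)\gamma_e$. For each of the $2^k-1$ nontrivial characters $\sigma$ of $\{0,1\}^k$, define an instance as follows.

- Source $i$ has next-state map $\mu_{\theta_i}$.
- On private block $i$, set $q=y/4+\theta_i$.
- On shared block $e=(i,i')$, set $q=y/4+(\theta_i+\theta_{i'})/2+\gamma_e\sigma(t)$.
- On that block, multiply the logging probabilities of $i'$ by $1+\eta_e\sigma(t)$ and those of $i$ by $1-\eta_e\sigma(t)$.

Let $\Phi$ and $\Upsilon$ consist of the maps used by these instances and the base instance.

The target data and all private-block data have the same law as in the base instance. On a shared block, the likelihood ratio of one sample is
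$$(1\pm\eta_e\sigma)\Big(1+\big(\gamma_e\sigma\mp\tfrac{\nabla_e}2\big)\zeta\Big)=1\mp\tfrac{u_e}2\zeta+\sigma\Big(\pm\eta_e+\big(\gamma_e-\tfrac{\eta_e\nabla_e}2\big)\zeta\Big),$$
with upper signs for source $i'$. Here we used $\eta_e\gamma_e=v_e/2$.

Under the base law, the characters are centered, orthonormal and independent of $\zeta$. For one sample of source $i$, the likelihood ratios of $\sigma$ and $\sigma'$ therefore have expected product at most
$$1+\sum_{e\ni i}\frac{w_e}2\Big(u_e^2+2|v_e|\,\mathbf 1[\sigma=\sigma']\Big).$$
Multiply over all samples and use (5). The $\chi^2$-divergence of the uniform mixture of alternatives from the base law satisfies
$$1+\chi^2\le\exp(2^{-14})\Big(1+\frac{\exp(L/64)}{2^k-1}\Big)\le2 .$$
So their total variation distance is at most $1/2$.

*The decision.* Give first-step reward $1/2+\epsilon/4$ to the actions $(o,1,\cdot)$, reward $1/2$ to $(j,1,\cdot)$, and zero to all others. In the base instance, $(o,1,\cdot)$ is best by a margin of $\epsilon/4$. In every alternative, $(j,1,\cdot)$ is best by that margin.

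Consider the test that reports "base" when $\hat\pi$ plays $(o,1,\cdot)$ with probability greater than $1/2$. On some instance it errs with probability at least $1/4$. Whenever it errs, $\mathrm{SubOpt}(\hat\pi)\ge\epsilon/8$.

### C.3 The Representation Term

This part is Assouad's argument. Let $\epsilon=\frac18\min\{1,\sqrt{k/N}\}$. For $\sigma\in\{\pm1\}^k$, modify the base instance by setting $q=y/4+\epsilon y'\sigma_s$ on block $j$. Give first-step reward $1/2$ to $(j,1,\cdot)$ and zero to all other actions. At state $s$, the action $(j,1,\sigma_s)$ is best by a margin of $\epsilon$.

Instances that differ in one sign have KL divergence at most $5N\epsilon^2/k\le5/64$. By Pinsker's inequality, their total variation distance is at most $0.2$.

For uniform $\sigma$, the probability that $\hat\pi$ misses the best action thus has mean at least $0.4$. On some instance, this miss probability is at least $0.2$ with probability at least $1/4$. In that event, $\mathrm{SubOpt}(\hat\pi)\ge\epsilon/5$.

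Choosing the harder of the two families proves Theorem 3. ∎

## D Proof of Theorem 4

**(a)** Lemma 1 and inequality (3) remain valid when all the data are used for the pilot. Taking $m=m^*$ gives $\|B^*_{i'}-B^*_i\|\lesssim\epsilon_e$ on each edge, with $\sum_ew_e\epsilon_e^2\lesssim L/N$. For a unit flow $f$ of minimum energy, Cauchy–Schwarz gives
$$\|B_j^*-B_o^*\|=\Big\|\sum_{e=(i,i')}f_e(B^*_{i'}-B_i^*)\Big\|\lesssim\sqrt{L\mathsf R_j/N}.$$
Since $\mathsf R_j\ge1$, the same bound holds for $\hat\phi-B_o^*\phi^*$ in both $L^2(\rho_o)$ and $L^2(\rho_j)$. Now take $\mu'=(B_o^*)^{-\top}\mu_0^*$.

**(b)** The true instance is the base instance. Put $\gamma=10^{-5}$ and $\epsilon=\gamma\min\{1,\sqrt{k\mathsf R_j/N}\}$. By the Dirichlet principle, there is a potential $\theta\in[-\epsilon,0]^K$ with $\theta_o=0$, $\theta_j=-\epsilon$ and
$$N\sum_ew_e\nabla_e^2=N\epsilon^2/\mathsf R_j\le\gamma^2k .$$
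Let $\Upsilon=\{\mu_{\theta_i}:i\in[K]\}$ and $b=\frac1{64}\sqrt{k/N}$. For $\sigma\in\{\pm1\}^k$, define $q_\sigma$ as follows.

- On private block $i$, it equals $y/4+\theta_i$.
- On shared block $(i,i')$, it equals $y/4+(\theta_i+\theta_{i'})/2$.
- On the actions $(j,-1,y')$, the further term $by'\sigma_s$ is added.

Let $\Phi$ contain the true representation and all $\phi_{q_\sigma}$. We lower bound the log-likelihood ratio of $(\phi_{q_\sigma},\mu_{\theta_1},\dots,\mu_{\theta_K})$ to the truth, using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

*The cost of drifting.* Shared samples contribute at least $\sum_\tau(z_\tau-z_\tau^2)$, where $z_\tau=\mp\nabla_e\zeta_\tau/2$. Set $z_\tau=0$ for the other samples. These variables are independent and centered, and $\sum_\tau\mathbb Ez_\tau^2\le\gamma^2k$. So $\mathbb E|\sum_\tau(z_\tau-z_\tau^2)|\le2\gamma k$. With probability at least $0.9$, the contribution is at least $-20\gamma k$.

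*The gain from overfitting.* Let $W_s$ be the sum of $y'\zeta$ over samples with state $s$ and action in $(j,-1,\cdot)$. Put $W=\sum_s|W_s|$. For the best $\sigma$, private samples contribute at least $bW-2b^2N$.

The number $n_s$ of terms in $W_s$ is binomial, with mean at least $N/(4k)\ge1/4$. Hölder's inequality gives
$$\mathbb E\sqrt{n_s}\ge\frac{(\mathbb En_s)^{3/2}}{(\mathbb En_s^2)^{1/2}}\ge\sqrt{\frac N{20k}} .$$
Khintchine's inequality in the signs $y'$ then gives $\mathbb EW\ge\sqrt{Nk}/8$. Efron–Stein gives $\mathrm{Var}\,W\le4N$. For large $c'$, we have $W\ge\sqrt{Nk}/16$ with probability at least $0.9$. The gain is then at least $k/2048$.

*The MLE drifts.* On these two events, some model has log-likelihood ratio at least $k/4096$. By Markov's inequality, with probability at least $0.9$ every model using the true representation has log-likelihood ratio at most $\log(10K^K)$. This is smaller when $c'$ is large. So with probability at least $0.7$, the MLE is some $\phi_{q_\sigma}$.

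*Its error.* For any $\mu'$, the predicted value of $2P(1|x)-1$ has the form $\alpha_0+\alpha_1q_\sigma(x)$. Its errors on $(o,\pm1,\cdot)$ and on $(j,1,\cdot)$ are, respectively,
$$\alpha_0\pm\frac{\alpha_1-1}4\qquad\text{and}\qquad\alpha_0+\frac{\alpha_1-1}4-\alpha_1\epsilon .$$
If all three were at most $\epsilon/5$ in absolute value, we would have both $|\alpha_1-1|\le4\epsilon/5$ and $|\alpha_1|\le2/5$, which is impossible. Each of the three groups of actions has mass at least $1/8$ under $(\rho_o+\rho_j)/2$. Hence $\mathrm{Err}_j(\hat\phi)\ge\epsilon/30$.

*Its policy.* Give first-step reward $1/2$ to $(o,1,\cdot)$, reward $1/2+\epsilon/4$ to $(j,1,\cdot)$, and zero to all other actions. The actions $(o,1,\cdot)$ have the same value under every member of $\Phi$, and they are strictly best under $\hat\phi$. Max-min planning over any set containing $\hat\phi$ therefore selects them, and loses $\epsilon/4$. ∎
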